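# On the Cost of 'Why?' and 'Why Not?' Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous explanations of Machine Learning (ML) models are computed by calling a satisfiability oracle. With $n$ features, a 'Why Not?' explanation takes $O(\log n)$ calls, whereas the standard algorithms for a 'Why?' explanation take linearly many. This paper determines how much of the gap is unavoidable. Algorithms use the model as a black box, but each call may embed polynomially many copies of it in an arbitrary formula and receives a satisfying assignment. Deterministic algorithms are shown to need $n-O(\log n)$ calls for one 'Why?' explanation. For randomized algorithms the optimal number is $\sqrt{n/\log n}$, up to a factor $O(\log\log n)$. The two forms of explanation are therefore exponentially far apart. Corresponding bounds are proved in terms of explanation size, and the randomized algorithm also extracts a minimal unsatisfiable subset of $n$ clauses with $o(\sqrt n)$ calls to an ordinary SAT solver.

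## 1 Introduction

Logic-based explanations come with guarantees that heuristic ones lack. Their price is repeated use of an automated reasoner, and for complex models the number of reasoner calls is a main obstacle to computing them [3,9].

Most work concerns two questions. An *abductive explanation* (AXp) answers 'Why?' with an irreducible set of feature values that forces the prediction [8,18]. A *contrastive explanation* (CXp) answers 'Why Not?' with an irreducible set of features through which the prediction can be changed. Ignatiev, Narodytska, Asher and Marques-Silva [7] identified these with the minimal unsatisfiable subsets (MUSes) and minimal correction subsets (MCSes) of one formula. By Reiter's duality [17], each family consists of the minimal hitting sets of the other. The cost of converting one explicit family into the other has recently been determined under the Exponential Time Hypothesis [13,16].

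A more basic issue is the cost of *one* explanation. It is asserted in [7] that an AXp takes more oracle calls than a CXp, on the evidence of the known algorithms. A CXp takes logarithmically many calls. An AXp takes $n$ calls by deleting features one at a time, or $O(k\log(2n/k))$ calls with QuickXplain if it has size $k$ [11]. Janota and Marques-Silva [10] studied the same issue for MUSes and MCSes, and obtained logarithmic bounds for MUSes when there are only constantly many. The hardness result of Chen and Toda [6] for MUSes is compatible with a logarithmic bound in general.

Lower bounds are known when a call can only check one given set. Karp, Upfal and Wigderson [12] considered rounds of polynomially many such checks. They gave a randomized algorithm with $O(\sqrt n)$ rounds, and lower bounds of about $n^{1/3}$ rounds for randomized algorithms and about $n$ for deterministic ones. However, bounds of this kind apply to every monotone predicate, and so to CXps as much as to AXps. A SAT call is far stronger than a check: it can search exponentially many sets, and it returns a whole assignment. Kullmann and Marques-Silva [15] meet this obstacle to lower bounds in the related setting of autarkies.

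This paper proves lower bounds against arbitrary SAT calls on a black-box model, together with a nearly matching algorithm. Suppose that all AXps have at most $k$ features, where $\log^2 n\le k\le n$, and put $B=k\log(2n/k)$. We show that deterministic algorithms need $\Theta(B)$ calls, so no SAT encoding improves on QuickXplain by more than a constant factor. Without a size bound, none saves more than $O(\log n)$ calls over deletion. Our main result is that randomized algorithms need $\Omega(\sqrt{B/\log n})$ calls. Finally, we give an algorithm that attains this bound up to a factor $O(\log\log n)$.

## 2 Preliminaries

**Explanations.** The features are $[n]=\{1,\dots,n\}$, each with a finite domain. Fix a classifier and an instance $v$. A *counterexample* is a point of feature space whose prediction differs from that of $v$. Only the set $K$ of counterexamples matters below, so we identify the model with $K$. Any set of points not containing $v$ is a model.

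For a point $z$, let $A(z)=\{i:z_i=v_i\}$. A set $X\subseteq[n]$ is *sufficient* if no $z\in K$ has $X\subseteq A(z)$. The set $[n]$ is sufficient, and supersets of sufficient sets are sufficient.

**Definition 1 (AXp and CXp [7]).** An AXp is a subset-minimal sufficient set. A CXp is a subset-minimal set $Y$ such that $[n]\setminus Y$ is insufficient.

A feature $e$ is *necessary* in a sufficient set $X$ if $X\setminus\{e\}$ is insufficient. It then belongs to, and is necessary in, every sufficient subset of $X$. A model is *$k$-bounded* if all its AXps have at most $k$ features. Every model is $n$-bounded.

The lower bounds use *ternary* models, with feature space $\{0,1,2\}^n$ and $v=(0,\dots,0)$. Here each set $X$ equals $A(z)$ for exactly $2^{n-|X|}$ points $z$. We write $\log$ for the binary logarithm.

**Inconsistent Formulas.** Let $\mathcal B$ be a set of hard clauses and $\mathcal R$ a set of $n$ relaxable clauses, with $\mathcal B\cup\mathcal R$ unsatisfiable. Call $X\subseteq\mathcal R$ sufficient if $\mathcal B\cup X$ is unsatisfiable. The minimal sufficient sets are then the MUSes. AXps are the case where $\mathcal B$ expresses $z\in K$ and $\mathcal R$ consists of the literals $z_i=v_i$ [7].

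**Running Example.** One small classifier will illustrate the definitions.

*Example 1.* A loan is granted when $z_1\wedge(z_2\vee(z_3\wedge z_4))$ holds. For $v=(1,1,1,1)$, the AXps are $\{1,2\}$ and $\{1,3,4\}$. The CXps are $\{1\}$, $\{2,3\}$ and $\{2,4\}$.

## 3 The Cost of Contrastive vs. Abductive Explanations

### 3.1 Defining Oracle Calls

We use witness oracles [5,10], with the model as a black box.

**Definition 2 (Oracle Call).** A *call of width $t$* is a formula
$$\psi(z^1,\dots,z^t,y_1,\dots,y_t,w)\ \wedge\ \bigwedge_{i=1}^t\bigl(y_i\leftrightarrow (z^i\in K)\bigr).$$
The $z^i$ range over feature space, the $y_i$ are Boolean, $w$ is a tuple of auxiliary variables, and $\psi$ is any propositional formula that does not mention $K$. The oracle returns a satisfying assignment, or reports that none exists.

An algorithm knows the feature space and $v$, and learns about $K$ only through calls. Its guarantees must hold however the oracle chooses among satisfying assignments, and this choice may depend on earlier calls. The lower bounds place no limit on the size of $\psi$ or on the computation between calls.

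The definition covers entailment checks that return counterexamples, cardinality constraints, blocking clauses and parity constraints. One call can also carry out an entire local search that evaluates the model at $t$ points.

Our algorithm needs one kind of call. For sets $X_1,\dots,X_T$, the call $\mathrm{Refute}(X_1,\dots,X_T;a)$ asks whether at least $a$ of the sets are insufficient. If so, it names $a$ of them. It uses one copy of the model for each set, and a cardinality constraint. The call $\mathrm{Refute}(X;1)$ is the usual check of $X$.

*Example 2.* In Example 1, $\mathrm{Refute}(\{3,4\},\{1,4\},\{1,3\};3)$ is satisfiable. Given that $\{1,3,4\}$ is sufficient, this one call proves that it is an AXp. The corresponding call for $\{3,4\}$ is also satisfiable, but only because $\{3,4\}$ is already insufficient.

For the lower bounds we describe calls combinatorially. Each assignment satisfying $\psi$ determines a pair
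$$P=\{z^i:y_i\text{ is true}\},\qquad Q=\{z^i:y_i\text{ is false}\}.$$
The pairs with $P\cap Q=\emptyset$ are the *terms* of the call, and we list them in a fixed order. A term has $|P|+|Q|\le t$. It *holds* if $P\subseteq K$ and $Q\cap K=\emptyset$. A call is satisfiable exactly when one of its terms holds. To *return a term* is to return a fixed assignment that determines it.

The following bound is well known [7,10].

**Proposition 1.** A CXp, if there is one, can be computed deterministically with $\lceil\log n\rceil+1$ calls of width 1.

*Proof.* Use binary search on the Hamming distance to find a counterexample $z$ closest to $v$. Then $[n]\setminus A(z)$ is a CXp. ∎

### 3.2 Deterministic Extraction of AXps

The adversary below may rule out a limited number of candidate explanations, and its allowance halves with every call. The argument is related to the deterministic adversary of [12] and to the methods used for bounded query classes [1,14].

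**Proposition 2.** Let $u=\lceil\log(nt+1)\rceil$ and $1\le k\le n-u$. A deterministic algorithm that finds an AXp of every $k$-bounded ternary model, using calls of width $t$, makes more than $\log\binom{n-u}{k}$ calls in the worst case.

*Proof.* Suppose that $q$ calls suffice, where $2^q\le\binom{n-u}{k}$. Then $q\le n$. By adding dummy calls, we may assume that exactly $q$ are made. For a set $P$ of points, let $\mathcal D(P)$ be the family of $k$-sets contained in $A(z)$ for some $z\in P$.

*The adversary.* Start with $P_0=Q_0=\emptyset$. At call $i$, look for a term $(P,Q)$ such that
$$(P_{i-1}\cup P)\cap(Q_{i-1}\cup Q)=\emptyset,\qquad |\mathcal D(P_{i-1}\cup P)|\le|\mathcal D(P_{i-1})|+2^{q-i}.\tag{1}$$
If there is one, return it and put $P_i=P_{i-1}\cup P$ and $Q_i=Q_{i-1}\cup Q$. Otherwise report unsatisfiability and leave both sets unchanged.

*The model.* Let $X$ be the output. Put $\mathcal D=\mathcal D(P_q)\cup\{X\}$ if $|X|=k$, and $\mathcal D=\mathcal D(P_q)$ otherwise. By (1), $|\mathcal D|\le 2^q$. Call a set of features *dead* if all its $k$-subsets lie in $\mathcal D$. In particular, sets with fewer than $k$ features are dead. Define
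$$K=\{z\notin Q_q: A(z)\text{ is dead}\}.$$

A set with more than $n-u$ features has more than $2^q$ subsets of size $k$, so it is not dead. Hence $v\notin K$. Moreover, each dead set $Y$ equals $A(z)$ for at least $2^u>nt\ge|Q_q|$ points $z$. One of these lies in $K$, so $Y$ is insufficient. Conversely, every insufficient set is contained in a dead set and is therefore dead.

It follows that the AXps of $K$ are exactly the $k$-sets outside $\mathcal D$. Thus $K$ is $k$-bounded and $X$ is not an AXp.

*The answers are correct.* We have $P_q\subseteq K$ and $Q_q\cap K=\emptyset$, so every returned term holds. Suppose that call $i$ was reported unsatisfiable although a term $(P,Q)$ of it holds. Then $P_{i-1}\cup P$ lies inside $K$ and $Q_{i-1}\cup Q$ lies outside $K$. Also,
$$|\mathcal D(P_{i-1}\cup P)|\le|\mathcal D|\le|\mathcal D(P_{i-1})|+\sum_{l=i+1}^q2^{q-l}+1=|\mathcal D(P_{i-1})|+2^{q-i}.$$
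So this term satisfies (1), a contradiction. The algorithm has therefore received correct answers and produced a wrong output. ∎

### 3.3 Randomized Extraction of AXps

The preceding adversary chooses the model after seeing the output. Against a randomized algorithm the model must be fixed in advance, and the bound changes considerably.

**Proposition 3.** There is a randomized algorithm that, given $k\le n$, always returns an AXp. It runs in expected polynomial time and uses calls of width at most $8n^3$. On $k$-bounded models its expected number of calls is
$$O\left(\left(\sqrt{\frac{k\log(2n/k)}{\log n}}+\log n\right)\log\log n\right).$$

The algorithm and its analysis are in Appendix A. The lower bound, which we prove now, holds even if the output need not be minimal.

**Proposition 4.** Let $1\le k\le h\le n/4$ and $t\ge1$ be integers. Suppose that a randomized algorithm makes at most $q$ calls of width $t$. Suppose also that, on every $k$-bounded ternary model, it returns a sufficient set of size at most $h$ with probability at least $1/2$. Then
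$$q\ \ge\ \frac1{120}\sqrt{\frac{k\,\ln(n/(2h))}{\ln(100nt)}}.$$

The hard model is a sequence of random obstacles, called levels, which affect smaller and smaller sets of features. A single call could guess its way through many levels, and two devices prevent this. First, the counterexamples of each level are much denser than those of all later levels. A call that later levels are likely to satisfy can therefore be answered from the current level alone. Second, each level is switched on by a hidden fair coin. Whatever the call asks, one of the two outcomes allows it to be answered without looking at later levels.

The families defining the levels are random monotone DNFs, as used by Talagrand [19]. Comparing a dense random set with a union of independent sparse ones is the standard argument of Bollobás and Thomason [2].

**The Hard Models.** Put
$$W=100nt,\qquad \lambda=\ln\frac{n}{2h},\qquad r=\left\lfloor\sqrt{\frac{k\lambda}{8\ln W}}\right\rfloor.$$
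Assume for now that $r\ge40$. Since $\lambda\le\ln W$, we have $k\ge8r^2$, and so $n\ge51200$. Put
$$s=\lfloor k/r\rfloor,\qquad m_j=\left\lfloor\tfrac n2\,e^{-j\lambda/r}\right\rfloor\quad(0\le j\le r),\qquad \rho_j=(2W^2)^{-j}.$$
Then $n/2\ge m_0\ge\dots\ge m_r=h\ge s$.

For $j=1,\dots,r$, *level $j$* consists of three objects. All random choices are independent.

- A fair coin, which decides whether the level is *active*.
- A family $\mathcal F_j$, which contains each $s$-subset of $[n]$ with probability $p_j=1\big/\bigl(W\binom{m_j}{s}\bigr)$.
- A set $Z_j$, which contains each point of $\{0,1,2\}^n$ with probability $\rho_j$.

A set of features *passes* level $j$ if it contains a member of $\mathcal F_j$. The model is
$$K=\bigcup_{j\text{ active}}K_j,\qquad K_j=\{z\in Z_j:\ |A(z)|\le m_{j-1}\text{ and }A(z)\text{ does not pass level }j\}.$$
Note that $v\notin K$. By the union bound,
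$$\Pr[X\text{ passes level }j]\le 1/W\qquad\text{for every fixed }X\text{ with }|X|\le m_j.\tag{2}$$

Write $Z_{>j}=\bigcup_{i>j}Z_i$. This set contains each point independently, with a probability $\sigma_j$ satisfying
$$\sigma_j\le 2\rho_{j+1}=\rho_j/W^2.\tag{3}$$

**Lemma 1.** With probability at least $0.99$, the sufficient sets are exactly the sets that pass every active level. In that case $K$ is $k$-bounded.

*Proof.* We show that, with probability at least $0.99$, the following hold for all $j$:

(a) every set of size $m_{j-1}$ passes level $j$;

(b) every set of size at most $n/2$ equals $A(z)$ for some $z\in Z_j$.

For (a), note that $m_{j-1}/m_j\ge(1-1/h)e^{\lambda/r}$ and $s\lambda/r\ge k\lambda/(2r^2)\ge4\ln W$. Since $(1-1/h)^s\ge1/4$,
$$p_j\binom{m_{j-1}}s\ \ge\ \frac1W\Bigl(\frac{m_{j-1}}{m_j}\Bigr)^s\ \ge\ \frac{W^3}4\ \ge\ 2n.$$
So a given set violates (a) at level $j$ with probability at most $e^{-2n}$.

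For (b), we have $k\lambda\le h\lambda\le n/2$. Hence $r\ln W\le r^2\ln W/40\le n/640$, and $\rho_j\ge W^{-3r}\ge e^{-n/200}$. A given set violates (b) at level $j$ with probability at most $\exp(-2^{n/2}\rho_j)\le e^{-2n}$. The total failure probability is at most $2r2^ne^{-2n}<0.01$.

Assume (a) and (b). If $X$ passes every active level, then so does every $A(z)\supseteq X$. No such $z$ lies in $K$, so $X$ is sufficient. If $X$ does not pass some active level $j$, then $|X|<m_{j-1}$ by (a). By (b), $X=A(z)$ for some $z\in Z_j$. This point lies in $K_j$, so $X$ is insufficient.

An AXp is thus a union of one member of $\mathcal F_j$ for each active $j$. It has at most $rs\le k$ features. ∎

**Answering Calls One Level at a Time.** We define a *simulator* that answers the algorithm's calls while uncovering the levels in order. Step $j$ uncovers level $j$. Before this step, levels $1,\dots,j-1$ are known and one call is pending. Let $H$ be the union of the sets $K_i$ over the active levels $i<j$.

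A term $(P,Q)$ of the pending call is *eligible* if $Q\cap H=\emptyset$ and $|A(z)|\le m_j$ for every $z\in P\setminus H$. A set $Z$ of points *covers* the term if $P\setminus H\subseteq Z$. The call is *likely* at step $j$ if
$$\Pr[\,Z_{>j}\text{ covers some eligible term}\,]\ge 1/W,$$
where the probability is over $Z_{>j}$ alone. Whether the call is likely is thus determined before level $j$ is uncovered.

The simulator then uncovers level $j$ and acts as follows.

1. If the call is likely and the level is active, it returns the first eligible term covered by $Z_j$. If there is none, it aborts.
2. If the call is not likely and the level is inactive, it reports unsatisfiability.
3. In the other two cases, the call stays pending.

Once a call is answered, the algorithm's next call becomes the pending call for step $j+1$. Step $j$ *errs* if the simulator aborts or gives an answer that is incorrect for the full model $K$.

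**Lemma 2.** Condition on the algorithm's random choices and on levels $1,\dots,j-1$, and suppose that step $j$ takes place. Then rule 1 or rule 2 applies with probability exactly $1/2$, and the step errs with probability at most $(t+1)/W$.

*Proof.* The conditioning fixes the pending call, the set $H$, the eligible terms, and whether the call is likely. It leaves levels $j,\dots,r$ with their original distribution. Exactly one outcome of the coin of level $j$ triggers rule 1 or rule 2, which proves the first claim. For the second claim, condition on that outcome too.

*Rule 2.* Suppose that some term $(P,Q)$ holds. Then $Q\cap H=\emptyset$. Level $j$ is inactive, so each $z\in P\setminus H$ lies in $K_i$ for some $i>j$. Hence $z\in Z_{>j}$ and $|A(z)|\le m_{i-1}\le m_j$. The term is therefore eligible and covered by $Z_{>j}$. As the call is not likely, this has probability less than $1/W$.

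*Rule 1.* By (3), $\rho_j\ge W^2\sigma_j\ge1-(1-\sigma_j)^{W^2}$. So $Z_j$ can be coupled to contain the union of $W^2$ independent copies of $Z_{>j}$. Each copy covers an eligible term with probability at least $1/W$. The simulator therefore aborts with probability at most $(1-1/W)^{W^2}\le1/W$.

Now condition on the event $E$ that a particular term $(P,Q)$ is returned. This event depends only on $Z_j$. We show that each point of the term is on the wrong side of $K$ with probability at most $1/W$.

- A point of $P\cap H$ always lies in $K$.
- A point $z\in P\setminus H$ lies in $Z_j$ and has $|A(z)|\le m_j$. It lies in $K_j\subseteq K$ unless $A(z)$ passes level $j$. Since $\mathcal F_j$ is independent of $E$, (2) bounds this probability by $1/W$.
- A point $z\in Q$ is not in $H$, so it can lie in $K$ only if $z\in Z_j\cup Z_{>j}$. Deleting $z$ from $Z_j$ preserves $E$: the term stays covered because $z\notin P$, and no earlier term becomes covered. Hence $\Pr[E\mid z\in Z_j]\le\Pr[E]$, which gives $\Pr[z\in Z_j\mid E]\le\rho_j$. Also, $Z_{>j}$ is independent of $E$. Thus $\Pr[z\in K\mid E]\le\rho_j+\sigma_j\le1/W$.

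The term has at most $t$ points, so the total error probability is at most $(t+1)/W$. ∎

*Proof of Proposition 4.* If $r<40$, the claimed bound is less than 1, and it suffices to show that a call is needed. For each $i$ there is a model whose only AXp is $\{i\}$. A set of size at most $n/4$ is sufficient for at most a quarter of these $n$ models. So an algorithm without calls succeeds with probability at most $1/4$ on one of them.

Now let $r\ge40$. Then $r/40\ge(r+1)/41$ exceeds the claimed bound, because $41\sqrt8<120$. Suppose for a contradiction that $q\le r/40$. We may assume that the algorithm makes exactly $q$ calls and outputs a set, whatever answers it receives. Draw the levels, and run the algorithm against the simulator for at most $\lfloor r/2\rfloor$ steps. Consider four events.

(i) *The description of the sufficient sets in Lemma 1 fails.* This has probability at most $0.01$.

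(ii) *Some step errs.* By Lemma 2, this has probability at most $r(t+1)/W\le0.02$.

(iii) *The steps run out while a call is pending.* By Lemma 2, the indicators that rule 1 or rule 2 applies form a sequence of independent fair coins. Extend the sequence with fresh coins after the simulation stops. The waiting time for $q$ successes has mean $2q$. By Markov's inequality, it exceeds $r/2$ with probability at most $4q/r\le0.1$.

(iv) *The simulation ends with an output $X$ of size at most $h$ that passes every active level.* The output is independent of the levels after $\lfloor r/2\rfloor$, of which there are at least 20. One of them is active, except with probability $2^{-20}$. By (2), $X$ passes the first active one with probability at most $1/W$. So this event has probability at most $0.01$.

For each fixed outcome of the levels, define an oracle for $K$ as follows. It copies the simulator until the simulator errs or runs out of steps. From that call on, it gives arbitrary correct answers. All its answers are correct, so it is a legitimate oracle.

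If none of (i)–(iv) occurs, the run with this oracle coincides with the simulation, and its output is not a sufficient set of size at most $h$. Averaged over the levels, the success probability is therefore at most $0.14$. But $K$ is $k$-bounded with probability at least $0.99$, so the hypothesis makes the success probability at least $0.495$. This is a contradiction. ∎

### 3.4 Relating the Costs of Abductive & Contrastive Explanations

The preceding propositions combine into the main result.

**Theorem 1.** Fix a constant $C\ge4$ and allow calls of width $n^C$. Let $\log^2n\le k\le n$ and $B=k\log(2n/k)$. On $k$-bounded models, the optimal worst-case numbers of calls are as follows.

| Task | Lower bound | Upper bound |
|---|---|---|
| CXp, deterministic | | $\lceil\log n\rceil+1$ |
| AXp, deterministic | $\Omega(B)$ | $O(B)$ |
| AXp, deterministic, $k=n$ | $n-O(\log n)$ | $n$ |
| AXp, randomized | $\Omega\bigl(\sqrt{B/\log n}\bigr)$ | $O\bigl(\sqrt{B/\log n}\,\log\log n\bigr)$ |

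The lower bounds hold already for ternary models. The last row holds both for algorithms that succeed with probability $1/2$ and for the expected number of calls of algorithms that never err.

*Proof.* The upper bounds are given by Proposition 1, QuickXplain [11], the deletion algorithm and Proposition 3. The additive term in Proposition 3 is absorbed because $B=\Omega(\log^3n)$.

For the second and fourth lower bounds, put $k'=\min(k,\lfloor n/4\rfloor)$. Then $k'\log(n/(2k'))=\Theta(B)$. In Proposition 2 we have $u=O(\log n)$, so $\binom{n-u}{k'}\ge(n/(2k'))^{k'}$ for large $n$. This gives the second row. Proposition 4, with both size bounds equal to $k'$, gives the fourth row.

For the third row, apply Proposition 2 with size bound $\lfloor(n-u)/2\rfloor$. The binomial coefficient is then at least $2^{n-u}/(n+1)$.

Finally, an algorithm that never errs can be stopped after twice its expected number of calls. It then succeeds with probability at least $1/2$. So both bounds in the last row apply to both kinds of algorithm. ∎

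The algorithm of Proposition 3 uses only the monotonicity of sufficiency and the call Refute. For a CNF formula, Refute is a polynomial-size SAT instance with one copy of the formula's variables for each set. This gives the following result, which involves no black-box assumption.

**Corollary 1.** An MUS of an unsatisfiable formula with $n$ relaxable clauses can be computed in expected polynomial time with an expected $O(\sqrt{n/\log n}\,\log\log n)$ calls to a SAT solver that returns satisfying assignments.

**Discussion.** Hitting set duality treats AXps and CXps symmetrically, but the oracle does not. It can exhibit evidence that a set is insufficient, and it can only affirm that a set is sufficient by failing to find such evidence. Theorem 1 measures the effect of this asymmetry.

The cost does not come from insisting on exact minimality. Suppose that every AXp uses at most one percent of the features. By Proposition 4, finding any sufficient set with a quarter of the features still takes $\Omega(\sqrt{n/\log n})$ calls.

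The lower bounds concern algorithms that use the model through its input–output behavior, as in Definition 2. They do not cover algorithms that analyze its encoding, which can do much better on special families such as additive models [4]. Some such restriction is needed for an unconditional result: if P = NP, a polynomial-time algorithm can explain a Boolean circuit with no calls at all. The proofs also use three-valued features, and we do not claim the lower bounds for Boolean features.

## 4 Conclusions

This paper studies the number of SAT calls needed to explain one prediction of a black-box model. It proves that 'Why?' explanations need exponentially more calls than 'Why Not?' explanations, however the calls are encoded. Among deterministic algorithms, the classical ones are essentially optimal. Randomization reduces the number of calls to roughly its square root, and no further. Two questions remain: whether the factor $\log\log n$ can be removed, and whether the same lower bounds hold for Boolean features.

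## A Extracting Explanations with Few Calls

This appendix proves Proposition 3. The underlying idea is due to Karp, Upfal and Wigderson [12]: either many random features can be dropped, or dropping a few makes many others necessary. Each of their rounds can be answered with $O(\log n)$ calls by binary search on the number of insufficient sets, the counting technique used in [10]. That combination already gives $O(\sqrt n\log n)$ calls. The algorithm below also exploits deletions that succeed only with inverse polynomial probability, avoids exact counting, and adapts to $k$.

We assume that $n$ exceeds a suitable constant, since otherwise deletion suffices. Put $L=\lceil\log n\rceil$ and $T=8^L\le8n^3$.

**Picking a Sufficient Set.** The procedure Pick receives a list of $T$ sets. The call $\mathrm{Refute}(\text{list};T-2^i)$ is satisfiable exactly when at most $2^i$ entries are sufficient. Pick finds the least such $i\in\{0,\dots,3L\}$ by binary search, and discards the $T-2^i$ entries named by the oracle.

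If $i=0$, it checks the remaining entry, returns it if it is sufficient, and fails otherwise. If $i>0$, more than half of the remaining entries are sufficient. Pick then checks uniformly random remaining entries until it finds a sufficient one.

Thus Pick makes $O(\log L)$ calls in expectation, and fails only if no entry is sufficient. Sufficient entries are never discarded. The returned entry is therefore uniform among them, whatever the oracle does.

**One Iteration.** The algorithm keeps a sufficient set $X$ and a set $N$ of features known to be necessary in $X$. Initially $X=[n]$ and $N=\emptyset$. Every AXp inside $X$ contains $N$, so $|N|\le k$ on a $k$-bounded model.

> **Algorithm 1.** One iteration, with a real parameter $G$ such that $2L\le G\le|X\setminus N|$.
>
> 1. Put $U=X\setminus N$, $m=|U|$, $d=\lfloor m/G\rfloor$ and $g=\lceil G/8\rceil$. A *$b$-list* consists of $T$ independent sets $N\cup S$, each with $S$ a uniform subset of $U$ of size $m-bd$.
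> 2. To *test* $b\in\{1,\dots,L\}$, draw a $b$-list and decide with one call whether at least $T4^{-b}$ entries are sufficient. If so, $b$ is *high*, and otherwise *low*. The value $0$ counts as high.
> 3. Test $L$. If it is high, put $b=L$. Otherwise use bisection to find a high $b<L$ such that $b+1$ is low.
> 4. Run Pick on a fresh $b$-list. If it fails, stop. Otherwise replace $X$ by the returned set. If $b=L$, stop.
> 5. Choose $a$ uniformly from $\{0,\dots,d-1\}$. Obtain $X'$ from $X$ by dropping $a$ uniformly random features outside $N$. If $X'$ is insufficient, stop. Otherwise replace $X$ by $X'$.
> 6. While $\mathrm{Refute}\bigl((X\setminus\{e\})_{e\in X\setminus N};g\bigr)$ is satisfiable, add the $g$ named features to $N$.

Whatever the random choices, $X$ stays sufficient and the features of $N$ stay necessary. An *advance* is either a successful execution of line 4 with $b=L$, or a satisfiable call in line 6. Apart from the satisfiable calls in line 6, an iteration makes $O(\log L)$ calls in expectation.

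**Lemma 3.** From any state, the expected number of advances in an iteration is at least $1/4$.

*Proof.* Let $f(j)$ be the probability that $N\cup S$ is sufficient, for a uniform $j$-subset $S$ of $U$. Put $f_b=f(m-bd)$, so that $f_0=1$.

Call a test of $b$ *accurate* unless it answers high with $f_b<\frac34 4^{-b}$, or low with $f_b>\frac32 4^{-b}$. The number of sufficient entries is binomial, and the threshold $T4^{-b}$ is at least $n$. By Chebyshev's inequality, a test is inaccurate with probability at most $12/n$. There are at most $L$ tests.

If all tests are accurate, the selected $b$ has $Tf_b\ge3n/4$, so Pick fails with probability at most $e^{-3n/4}$. Hence, with probability at least $1/2$, all tests are accurate and Pick succeeds. Condition on this and on $b$. It suffices to show that the expected number of advances is now at least $1/2$.

If $b=L$, there is one advance. Otherwise accuracy gives
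$$f_{b+1}\le\tfrac38\,4^{-b}\le f_b/2.$$
Since the list in line 4 is fresh, Pick returns $N\cup S$ with $S$ uniform among the $(m-bd)$-subsets of $U$ for which $N\cup S$ is sufficient.

For $S\subseteq U$, let $\nu(S)$ be the number of features of $S$ that are necessary in $N\cup S$, with $\nu(S)=0$ if $N\cup S$ is insufficient. Dropping a random element from a uniform $j$-set gives a uniform $(j-1)$-set. Therefore
$$\mathbb E_{|S|=j}\,\nu(S)=j\,\bigl(f(j)-f(j-1)\bigr).$$

Let $S'=X'\setminus N$ in line 5. Subsets of insufficient sets have $\nu=0$, so conditioning on the sufficiency of $N\cup S$ simply divides the expectation of $\nu(S')$ by $f_b$. Using $m-Ld\ge m/2$, we get
$$\mathbb E\,\nu(S')=\frac1{d f_b}\sum_{j=m-(b+1)d+1}^{m-bd}j\,\bigl(f(j)-f(j-1)\bigr)\ \ge\ \frac m{2d}\cdot\frac{f_b-f_{b+1}}{f_b}\ \ge\ \frac G4.$$

The number of advances is $\lfloor\nu(S')/g\rfloor\ge(\nu(S')-(g-1))/g$. As $G\ge8$, we have $g-1\le G/8$ and $g\le G/4$. The expectation is therefore at least $1/2$. ∎

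**Lemma 4.** Suppose that the model is $k$-bounded and that $2L\le G\le h<M$, where $M$ is the current value of $|X\setminus N|$. Repeating Algorithm 1 until $|X\setminus N|\le h$ takes an expected
$$O\left(\left(1+\frac GL\ln\frac Mh+\frac{\min(k,M)}G\right)\log L\right)$$
calls.

*Proof.* An advance in line 4 removes $Ld\ge Lm/(2G)$ of the $m$ undecided features. So there are at most $1+(2G/L)\ln(M/h)$ such advances. An advance in line 6 moves at least $G/8$ features into $N$. So there are at most $8\min(k,M)/G$ of those.

By Lemma 3, the expected total number of advances is at least $\frac14\sum_i\Pr[\text{iteration }i\text{ takes place}]$. The expected number of iterations is therefore at most four times the sum of the two bounds. Each iteration costs $O(\log L)$ calls in expectation, plus at most one call per advance. ∎

*Proof of Proposition 3.* Put $k^*=\max(k,4L^2)$ and $\mu=\ln(en/k^*)$. For large $n$ we have $k^*\le n$ and $1\le\mu\le L$. The algorithm has three stages.

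First, if $n>k^*$, apply Lemma 4 with $h=k^*$ and $G=\sqrt{k^*L/\mu}$. These satisfy $2L\le G\le h$. The stage takes $O(\sqrt{k^*\mu/L}\,\log L)$ calls in expectation.

Second, as long as $M=|X\setminus N|$ is at least $4L$, apply Lemma 4 with $h=M/2$ and $G=\sqrt{ML}$. Again $2L\le G\le h$. One application takes $O(\sqrt{M/L}\,\log L)$ calls in expectation and at least halves $M$. The total is $O(\sqrt{k^*/L}\,\log L)$.

Third, go through the remaining features of $X\setminus N$, of which there are fewer than $4L$. Drop each one whose removal leaves $X$ sufficient. Afterwards $X$ is sufficient and all its features are necessary, so it is an AXp.

The expected number of calls is $O(\sqrt{k^*\mu/L}\,\log L+L)$. If $k^*=k$, then $\mu=\Theta(\log(2n/k))$. Otherwise $\sqrt{k^*\mu/L}\le2L$. Both cases give the stated bound. Every call has width at most $T\le8n^3$ and is built in polynomial time. ∎
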